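# The limiting error of classifiers based on spheres of influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classifier of Anthony and Ratsaby, each prototype casts a weighted vote throughout the largest ball about it that contains no prototype of the other label. We ask how well this classifier performs when every point of a noisy sample is kept as a prototype. It then has no parameters and, like the nearest neighbour rule, fits every training label. We identify its limiting error for every distribution with a density on $\mathbb R^n$, and show that this is strictly below the nearest neighbour limit whenever that limit is not optimal. Our main result is that, at noise level $\varepsilon\to0$ and in dimension $n\ge2$, the excess over the Bayes error has exact order

$$\varepsilon^{\,n-1+2/n}\,\bigl(\ln(1/\varepsilon)\bigr)^{-(n-1)+\frac{2}{n(n-1)}},$$

against $\varepsilon$ for the nearest neighbour rule. With unweighted votes the order improves to $\varepsilon^{n+1}$, which no choice of weights can better.

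*Keywords:* Classification, prototypes, interpolation, label noise, Poisson–Voronoi cells

## 1. Introduction

Anthony and Ratsaby [1] define a classifier from a set of labelled prototypes in a metric space. The sphere of influence of a prototype reaches as far as the nearest prototype of opposite label. A point is classified by a vote among the spheres that contain it, the weight of a vote falling linearly from the centre of a sphere to its boundary. They prove margin bounds on the error, and they suggest that the method should be less sensitive to individual prototypes than nearest neighbour methods are.

A direct test of this suggestion is to keep the whole sample as prototypes, wrong labels included. For the nearest neighbour rule the outcome is given by the theorem of Cover and Hart [5]: if a proportion $\varepsilon$ of the labels is flipped then, in the limit, so is a proportion $\varepsilon$ of the predictions. We determine the corresponding proportion for spheres of influence. It is always smaller than $\varepsilon$. In dimensions one, two and three its orders are

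$$\frac{\varepsilon}{\ln(1/\varepsilon)},\qquad \varepsilon^2,\qquad \frac{\varepsilon^{8/3}}{(\ln(1/\varepsilon))^{5/3}}.$$

The improvement arises because a mislabelled point lies on the boundaries of many correctly labelled spheres, which outvote it very close to itself. From dimension three onwards, the order of the error is attained on thin neighbourhoods of simplices spanned by $n-1$ mislabelled points. This is the source of the fractional exponent.

The same balls occur in class cover catch digraphs [12], and in the rule of Wang, Neskovic and Cooper [15], which follows the single prototype that is nearest relative to its radius. Sarkar and Haenggi [14] and Sarkar [13] study whether such balls, built on two Poisson processes, cover a region. For us the question is instead whether the total weight of the covering balls is small. There is also a substantial literature on other rules that fit noisy labels [2, 3, 6], with which we make comparisons in Section 5. We know of no earlier determination of the limiting error of the classifier of [1].

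## 2. Using the whole sample as prototypes

Let $(\mathcal X,d)$ be a metric space, and let $\mathbf z=((x_i,b_i))_{i=1}^m$ consist of distinct points with labels $b_i\in\{-1,1\}$. Put $r_i=\min\{d(x_i,x_j):b_j\ne b_i\}$, with $\min\emptyset=\infty$, and

$$f_{\mathbf z}(x)=\sum_{i=1}^m b_i\,\psi\!\left(\frac{d(x,x_i)}{r_i}\right). \tag{1}$$

The *profile* $\psi:[0,\infty)\to[0,1]$ is non-increasing and is positive exactly on $[0,1)$. Unless we say otherwise, it is the linear profile $\psi(t)=[1-t]_+$ of [1]. We say that $x_i$ *votes* at $x$ if $d(x,x_i)<r_i$.

Let $h_{\mathbf z}(x)$ be the sign of $f_{\mathbf z}(x)$ when this is non-zero. Otherwise let it be the label of the nearest prototype, taking the least index if there are several. (In [1] a tied vote gives the label $1$. Our convention matters only in Section 3.2.) Since $b_if_{\mathbf z}(x_i)\ge1$, every training label is reproduced.

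We shall use two properties of this rule. First, for fixed positions, $h_{\mathbf z}(x)$ is an *odd* and *increasing* function of the labels. Oddness is immediate. If one label changes from $-1$ to $1$, its own term in (1) does not decrease, no other positive sphere shrinks, and no negative sphere grows. The tie-breaking label does not decrease either.

Second, in Euclidean space the rule is local. Fix finitely many cones with apex $0$ and non-empty interiors that cover $\mathbb R^n$, such that two vectors in the same cone make an angle of at most $\pi/3$. For $p,q$ in the same cone,

$$|p-q|^2\le |p|^2-|q|\,(|p|-|q|). \tag{2}$$

**Lemma 2.1.** *If every cone contains a prototype of label $b$ and norm at most $R$, then no prototype of label $-b$ and norm greater than $R$ votes at $0$. If the hypothesis holds for both labels, the classification of $0$ is determined by the prototypes of norm at most $3R$.*

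**Proof:** The first assertion follows from (2). For the second, each prototype of norm at most $R$ has radius at most $2R$. □

In what follows, $c$, $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and depend only on $n$.

## 3. Limiting performance of the classifier

### 3.1. A Poisson model for the error

The examples are drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$, and $\mathrm{er}_P(h)=P(h(x)\ne b)$. Let $\mu$ be the distribution of $x$, let $\eta(x)=P(b=1\mid x)$, and let $\varepsilon(x)=\min(\eta(x),1-\eta(x))$. If $h^*$ is a Bayes classifier and $\mathrm{er}^*$ is its error, then

$$\mathrm{er}_P(h)=\mathrm{er}^*+\int(1-2\varepsilon(x))\,\mathbf 1\{h(x)\ne h^*(x)\}\,d\mu(x). \tag{3}$$

In the settings below, the limiting error of the nearest neighbour rule [5, 7] is

$$\mathrm{er}^{\rm NN}=\mathrm{er}^*+\int(1-2\varepsilon(x))\,\varepsilon(x)\,d\mu(x).$$

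Given $0<\varepsilon\le1/2$, put $\lambda=(1-\varepsilon)/\varepsilon$. Take as positive and negative prototypes independent Poisson processes $\Pi^+$ and $\Pi^-$ on $\mathbb R^n$, of intensities $\lambda$ and $1$. The two total votes at the origin are

$$S^\pm=\sum_{p\in\Pi^\pm}\psi\!\left(\frac{|p|}{d(p,\Pi^\mp)}\right).$$

They are almost surely finite, by Lemma 2.1. Let $G_n(\varepsilon)$ be the probability that the origin is classified as negative, and let $G_n(0)=0$. Then

$$\Pr(S^+<S^-)\le G_n(\varepsilon)\le\Pr(S^+\le S^-). \tag{4}$$

The estimates of Sections 4 and 5 apply to both ends of (4), and so to any way of breaking ties.

**Theorem 3.1.** *If $\mu$ has a density on $\mathbb R^n$ then, as $m\to\infty$, in probability and in mean,*

$$\mathrm{er}_P(h_{\mathbf z})\longrightarrow \mathrm{er}^{\infty}:=\mathrm{er}^*+\int(1-2\varepsilon(x))\,G_n(\varepsilon(x))\,d\mu(x).$$

**Proof:** Let $\rho^+$ and $\rho^-$ be the densities of $\eta\,d\mu$ and $(1-\eta)\,d\mu$. Fix a Lebesgue point $x$ of both at which their sum is positive; $\mu$-almost every point qualifies. Move $x$ to the origin and dilate by $m^{1/n}$, which does not affect the classification.

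On any fixed ball, the mean densities of the two classes converge in $L^1$ to the constants $\rho^\pm(x)$, and each example falls in the ball with probability $O(1/m)$. The labelled sample in the ball therefore converges in total variation to a pair of independent Poisson processes with these intensities.

If both intensities are positive, the hypothesis of Lemma 2.1 holds for both labels with limiting probability tending to $1$ as $R\to\infty$. Hence $\Pr(h_{\mathbf z}(x)\ne h^*(x))\to G_n(\varepsilon(x))$.

Suppose instead that, say, $\rho^-(x)=0$. With limiting probability tending to $1$ as $R\to\infty$, every cone has a positive point within distance $R$ and there is no negative point within $3R$. Then some positive prototype votes and no negative one does, so the limit is $0=G_n(0)$.

For two distinct such points $x$, the same argument gives two independent Poisson limits. By (3) and dominated convergence, the mean of $\mathrm{er}_P(h_{\mathbf z})$ tends to $\mathrm{er}^\infty$ and its variance tends to zero. □

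### 3.2. A comparison with the nearest neighbour rule

The next inequality is classical, and follows from the work of Moore and Shannon [11]. We recall its proof by a continuous form of Katona's circle method [9] (see Dinur and Friedgut [8]), because we need the construction.

**Lemma 3.2.** *Let $F$ be an odd, increasing, $\{-1,1\}$-valued function of independent labels, each negative with probability at most $\varepsilon\le1/2$. Then $\Pr(F=-1)\le\varepsilon$.*

**Proof:** By monotonicity we may assume that each probability equals $\varepsilon$. Give each coordinate an independent uniform mark in $\mathbb R/\mathbb Z$. For each $t$, make negative those coordinates whose marks lie in $[t,t+\varepsilon)$, and let $J$ be the set of $t$ for which $F=-1$. Then $\Pr(F=-1)=\mathbb E|J|$.

Since $F$ is odd and increasing, two disjoint sets of negative coordinates cannot both give the value $-1$. So any two elements of $J$ are at distance less than $\varepsilon$. If $t\in J$, then $J\subseteq(t-\varepsilon,t+\varepsilon)$, and for $0<s<\varepsilon$ at most one of $t+s$ and $t+s-\varepsilon$ is in $J$. Thus $|J|\le\varepsilon$ always. □

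**Theorem 3.3.** *For all $n$ and $0<\varepsilon<1/2$, we have $G_n(\varepsilon)<\varepsilon$. Hence, if $\mu$ has a density, $\mathrm{er}^\infty\le\mathrm{er}^{\rm NN}$, with equality only when $\mathrm{er}^{\rm NN}=\mathrm{er}^*$.*

**Proof:** Apply the preceding construction to the points of a Poisson process of intensity $1+\lambda$. It suffices to show that $|J|<\varepsilon$ with positive probability. Fix a unit vector $e$. With positive probability, the points of norm at most $10$ are exactly the following:

– one point close to $e$ and two close to $-e$, with marks close to $0$, $1/3$ and $2/3$;

– in each cone, a cluster of diameter at most $1$, with norms between $9$ and $10$, whose marks meet every arc of length $\varepsilon$.

For every $t$, each cluster contains both labels. Its points do not vote at $0$, and by Lemma 2.1 neither does any point of norm greater than $10$.

The origin then receives the majority label of the three inner points. This is clear if all three agree. If the pair near $-e$ disagree, only the point near $e$ votes. If the pair agree and oppose the third point, all three votes have weight close to $1/2$. So $|J|$ is close to $3[\varepsilon-1/3]_+$, which is less than $\varepsilon$. □

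A weak form of the comparison needs no Euclidean structure.

**Theorem 3.4.** *Let $\mathcal X$ be any separable metric space. If $\mu$ has no atoms and $\eta$ is continuous with $0<\eta<1$, then $\limsup_m\mathbb E\,\mathrm{er}_P(h_{\mathbf z})\le\mathrm{er}^{\rm NN}$.*

**Proof:** Fix $\delta>0$ and draw a test example $(x_0,b_0)$. Let $D$ be the event that a positive prototype of radius greater than $\delta$ votes at $x_0$. Call one of the $m+1$ examples *isolated* if it is positive and at most one negative example lies within distance $\delta$ of it.

If $D$ occurs and $b_0=-1$, then $x_0$ is the unique nearest negative example to some isolated example. Each isolated example accounts for at most one such point. By exchangeability,

$$\Pr(D,\ b_0=-1)\le\Pr(x_0\text{ is isolated}).$$

The right side tends to zero, because $x_0$ lies almost surely in the support of $\mu$ and $\eta<1$. The left side is $\mathbb E[(1-\eta(x_0))\Pr(D\mid x_0)]$, so $\Pr(D)\to0$. The same holds with the labels exchanged.

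With probability tending to $1$, therefore, the classification of $x_0$ is unchanged if every $r_i$ is replaced by $\min(r_i,\delta)$, and the nearest prototype is within $\delta$. The modified rule is odd and increasing, and it then uses only labels within $2\delta$ of $x_0$. By Lemma 3.2, it disagrees with $h^*(x_0)$ with probability at most

$$\varepsilon(x_0)+\sup\{|\eta(x)-\eta(x_0)|:d(x,x_0)\le2\delta\},$$

provided this quantity is at most $1/2$. Now use (3), letting first $m\to\infty$ and then $\delta\to0$. □

## 4. Small values of the majority vote

### 4.1. Reduction to an integral

Given $\Pi^-$, the mean of $S^+$ is $\lambda W$, where

$$W=\int_{\mathbb R^n}w(p)\,dp,\qquad w(p)=\psi\!\left(\frac{|p|}{d(p,\Pi^-)}\right).$$

Adding points to $\Pi^-$ cannot increase $W$. Also $w(p)\ge1/2$ when $|p|\le d(0,\Pi^-)/3$, so

$$W\gtrsim d(0,\Pi^-)^n. \tag{5}$$

We use the Laplace functional and the Mecke formula for Poisson processes in their standard forms [10].

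**Lemma 4.1.** *For all sufficiently large $\lambda$,*

$$\tfrac12\Pr(W\le c/\lambda)\le\Pr(S^+<S^-)\le\Pr(S^+\le S^-)\le C\,\mathbb E\,e^{-\lambda W/8}.$$

**Proof:** Condition on $\Pi^-$, and let $q$ be its point nearest to $0$. The probability that $S^+\ge1/2$ is at most $2\lambda W$. By (5), the probability that $\Pi^+$ has a point within $2|q|$ of $q$ is at most $C\lambda W$. If neither event occurs then $S^+<1/2\le S^-$. This gives the first inequality.

For the last, let $R$ be the least radius within which every cone contains a point of $\Pi^+$, and let $Z$ be $\lambda$ times the volume of a ball of radius $R$. Then $\Pr(Z\ge j)\le Ce^{-cj}$. Let $N_j$ count the points of $\Pi^-$ in the ball about $0$ of volume $j/\lambda$. If $Z<j$, then $S^-\le N_j$ by Lemma 2.1. Moreover,

$$\Pr(S^+\le N_j\mid\Pi^-)\le e^{N_j}\exp\left(-\lambda\int(1-e^{-w})\right)\le e^{N_j-\lambda W/2}.$$

Splitting according to $j-1\le Z<j$, and applying the Cauchy–Schwarz inequality conditionally on $\Pi^-$, we obtain

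$$\Pr(S^+\le S^-)\le C\sum_{j\ge1}e^{-cj/2}\,\mathbb E\bigl[2^{N_j}e^{-\lambda W/4}\bigr].$$

Weighting the law of $\Pi^-$ by $2^{N_j}e^{-j/\lambda}$ doubles its intensity in the $j$th ball. Doubling the intensity everywhere can only decrease $W$ further, and by scaling it gives a variable distributed as $W/2$. So the $j$th expectation is at most $e^{j/\lambda}\,\mathbb E e^{-\lambda W/8}$. The resulting geometric series is bounded for $\lambda\ge4/c$. □

It remains to find the lower tail of $W$. Define $\varphi_1(u)=u/\ln(1/u)$ and, for $n\ge2$,

$$\kappa=n-1+\frac2n,\qquad \varphi_n(u)=u^\kappa\bigl(\ln(1/u)\bigr)^{\frac2{n-1}-\kappa}.$$

In particular, $\varphi_2(u)=u^2$.

**Theorem 4.2.** *For the linear profile, $\Pr(W\le u)\asymp\varphi_n(u)$ as $u\to0$.*

The proof occupies the rest of this section. We first move the origin from the test point to its nearest negative prototype. Let $v_1,v_2,\dots$ be the points of $\Pi^-$ in order of increasing norm, and put $t_j=|v_j|$ and $Q=\Pi^-\cup\{0\}$. The Voronoi cell of $0$ in $Q$ is

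$$V=\{\xi:\ \xi\cdot v_j\le t_j^2/2\ \text{ for all }j\}.$$

Define

$$W(x)=\int\left[1-\frac{|p-x|}{d(p,Q)}\right]_+dp,\qquad E_u=\{x\in V:W(x)\le u\}.$$

The Mecke formula and stationarity give

$$\Pr(W\le u)=\mathbb E\operatorname{vol}(E_u). \tag{6}$$

For $p\in V$ we have $d(p,Q)=|p|$, so the integrand of $W(x)$ is at least $[2p\cdot x-|x|^2]_+/(2|p|^2)$. If $x,\xi\in V$, then $p=\frac34x+\frac14\xi$ lies in $V$, and

$$2p\cdot x-|x|^2=\tfrac12(|x|^2+\xi\cdot x),\qquad |p|^2\le|x|^2+|\xi|^2.$$

Together with (5), this shows that for $x\in V$,

$$W(x)\gtrsim|x|^n\qquad\text{and}\qquad W(x)\gtrsim\int_V\frac{[\,|x|^2+\xi\cdot x\,]_+}{|x|^2+|\xi|^2}\,d\xi. \tag{7}$$

### 4.2. The upper bound in dimension at least three

Let $n\ge3$, and put

$$k=n-2,\qquad T=t_1\cdots t_k,\qquad \tau=t_{n-1}.$$

Choose orthonormal coordinates in which, for $j\le k$, the vector $v_j$ is supported on the first $j$ coordinates. Write $x=(x',x'')$ and $\xi=(\xi',y)$ in $\mathbb R^k\times\mathbb R^2$.

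By (7), $E_u$ lies in the ball about $0$ of radius $\rho=Cu^{1/n}$. The event $\tau<\rho$ has probability $O(u^{n-1})$, so it contributes $O(u^n)$ to (6). This is negligible, since $\kappa<n$. Assume from now on that $\tau\ge\rho$, and put

$$\sigma=\max(t_k,\rho),\qquad L=1+\ln\frac\tau\sigma,\qquad M=L^{1/(n-1)},\qquad g=\frac u{TL}.$$

*A box inside the cell.* Consider the box given by $|\xi_i|\le t_i/(2\sqrt n)$ for $i\le k$, and $|\xi_i|\le\tau/(2\sqrt n)$ for the last two coordinates. It lies in $V$. Indeed, for $j\le k$ the first $j$ coordinates of $\xi$ form a vector of length at most $t_j/2$, and for $j>k$ we have $|\xi|\le\tau/2\le t_j/2$.

Let $x\in E_u$. On the box, $|x|^2+|\xi|^2\lesssim\sigma^2+|y|^2$. Over the square in which $y$ ranges,

$$\int\frac{dy}{\sigma^2+|y|^2}\gtrsim L,\qquad\int\frac{|y\cdot x''|\,dy}{\sigma^2+|y|^2}\gtrsim\tau|x''|.$$

The average of $|\xi'\cdot x'|$ is at least $c\,t_i|x_i|$ for each $i\le k$, by Jensen's inequality in the other coordinates. Restrict (7) to the part of the box where $\xi'\cdot x'\ge0$ and $y\cdot x''\ge0$. By symmetry we obtain

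$$u\gtrsim TL\Bigl(|x|^2+\max_{i\le k}t_i|x_i|\Bigr)+T\tau|x''|.$$

Consequently

$$|x_i|\lesssim\min(\sqrt g,\ g/t_i)\quad(i\le k),\qquad \tau|x''|\lesssim Lg. \tag{8}$$

*A sharper bound on the last two coordinates.* Let $U$ be the lower triangular $k\times k$ matrix with entries $U_{ji}=v_{ji}t_i/t_j^2$, where $v_{ji}$ is the $i$th coordinate of $v_j$. Its entries lie in $[-1,1]$. Put $\Delta=|\det U|=\prod_{j\le k}|v_{jj}|/t_j\le1$. We claim that

$$\tau|x''|\lesssim Mg/\Delta. \tag{9}$$

Let $c_0$ be a small constant. If $M/\Delta>c_0L$, the claim follows from (8). Otherwise, consider

$$K=\{(t_1\beta_1,\dots,t_k\beta_k):\ U\beta\in[-M,0]^k\},$$

which has volume $TM^k/\Delta\ge TM^k$. For $\xi'\in K$ and $j\le k$ we have $\xi'\cdot v_j=t_j^2(U\beta)_j\le0$. Cramer's rule gives $|\beta_i|\lesssim M/\Delta$. Since $t_kL\le\tau$, it follows that $|\xi'|\le\tau/4$ if $c_0$ is small enough. Thus $(\xi',y)\in V$ whenever $\xi'\in K$ and $|y|\le\tau/4$. Also, by (8), $|\xi'\cdot x'|\le C_1Mg/\Delta$ on $K$.

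If $\tau|x''|\le16C_1Mg/\Delta$, then (9) holds. If not, take those $y$ with $|y|\le\tau/4$ and $y\cdot x''\ge\tau|x''|/8$. They form a set of area $c\tau^2$. For such $y$ and for $\xi'\in K$,

$$\xi\cdot x\ge\tau|x''|/16,\qquad |x|^2+|\xi|^2\le2\tau^2.$$

Now (7) gives $u\gtrsim TM^k\tau|x''|$. Since $u=gTM^{k+1}$, this proves (9).

*Averaging over the configuration.* From (8) and (9),

$$\operatorname{vol}(E_u)\lesssim\frac{M^2g^n}{\Delta^2\tau^2T}\prod_{i=1}^k\min\left(1,\frac{t_i}{\sqrt g}\right).$$

The directions of the $v_j$ are independent, uniform, and independent of the norms. Given the earlier directions, $|v_{jj}|/t_j$ is the length of the projection of a uniform unit vector on a subspace of dimension $n-j+1\ge3$. It is less than $s$ with probability $O(s^3)$. Hence $\mathbb E\Delta^{-2}<\infty$.

The ordered norms $(t_1,\dots,t_k,\tau)$ have density $CT^{n-1}\tau^{n-1}e^{-\omega\tau^n}$, where $\omega$ is the volume of the unit ball. So it suffices to bound

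$$\iint L^{2/(n-1)}H(u/L,t)\,\tau^{n-3}e^{-\omega\tau^n}\,dt\,d\tau \tag{10}$$

over the ordered norms with $\tau\ge\rho$, where $t=(t_1,\dots,t_k)$ and

$$H(a,t)=a^nT^{-2}\prod_{i=1}^k\min\bigl(1,\ t_i\sqrt{T/a}\bigr).$$

For fixed $a$, substitute $y_i=t_i\sqrt{T/a}$ and write $Y=y_1\cdots y_k$. Then

$$T=a^{k/n}Y^{2/n},\qquad t_k=a^{1/n}y_kY^{-1/n},\qquad \frac{dt}{T}=\frac2n\,\frac{dy}{Y}.$$

Since $n-k/n=\kappa$, for $\delta=0$ and $\delta=1/n$ we get

$$\int_{(0,\infty)^k}t_k^\delta H(a,t)\,dt=\frac2n\,a^{\kappa+\delta/n}\int y_k^\delta\,Y^{-1-(2+\delta)/n}\prod_i\min(1,y_i)\,dy\ \lesssim\ a^{\kappa+\delta/n}. \tag{11}$$

The last integral is finite because it is a product of integrals $\int_0^\infty y^{-1-\gamma}\min(1,y)\,dy$ with $0<\gamma<1$.

The expression $L^{2/(n-1)}H(u/L,t)$ decreases with $L$, because $2/(n-1)+k/2<n$. We may therefore replace $L$ in (10) by any lower bound for it.

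Where $\tau\ge u^{1/(4n)}$ and $t_k\le u^{1/(2n)}$, we have $L\ge\ln(1/u)/(4n)$ for small $u$. By (11) with $\delta=0$, this region contributes $O(\varphi_n(u))$.

Elsewhere we use $L\ge1$. The region $\tau<u^{1/(4n)}$ contributes $O(u^{\kappa+(n-2)/(4n)})$. The region $t_k>u^{1/(2n)}$ contributes $O(u^{\kappa+1/(2n^2)})$, by (11) with $\delta=1/n$. Both are $o(\varphi_n(u))$. This proves the upper bound for $n\ge3$.

### 4.3. The lower bound in dimension at least two

Let $n\ge2$ and $k=n-2$. For small $s>0$, we now put $M=(\ln(1/s))^{1/(n-1)}$. Consider the following event, in which $e_1,\dots,e_k$ are fixed orthonormal vectors and $c_1$ is a small constant:

– $\Pi^-$ has exactly $k$ points in the unit ball, one within $c_1s$ of each of $se_1,\dots,se_k$;

– each cone contains a point of $\Pi^-$ with norm between $1$ and $2$.

Its probability is at least $cs^{nk}$. On this event, the $k$ inner points and $0$ span a simplex of diameter at most $2s$ that contains a $k$-dimensional ball of radius $2c_2s$. (For $n=2$ the simplex is a point.)

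Split coordinates along the span of the simplex and its orthogonal complement. Let $A$ be the set of $x=(x',x'')$ with $x'$ in the concentric ball of radius $c_2s$ and $|x''|\le Ms^2$. We can choose these balls so that $A\subseteq V$ for small $s$: take their centre to be $(v_1+\dots+v_k)/(4n)$ and take $c_2$ small. The volume of $A$ is at least $cM^2s^{k+4}$.

Fix $x\in A$, and write $p=x+\xi$ with $\xi=(\xi',y)$. If $|p|\ge4$, then (2) gives

$$d(p,Q)^2\le|p|^2-|p|/2\le|p-x|^2,$$

since $|x|\le1/4$. So only $|\xi|\le5$ contributes to $W(x)$.

The simplex contains the ball of radius $c_2s$ about $x'$, so some vertex $q$ satisfies $\xi'\cdot(q-x')\ge c_2s|\xi'|$. With $\Gamma=s^2(1+M|y|)$, we have

$$d(p,Q)^2-|\xi|^2\le|q-x|^2-2\xi'\cdot(q-x')+2y\cdot x''\le C\Gamma-2c_2s|\xi'|.$$

The integrand of $W(x)$ therefore vanishes unless $|\xi'|\lesssim\Gamma/s$, and it is always at most $\min(1,C\Gamma/|y|^2)$. Treating $|y|\le s$ and $|y|>s$ separately,

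$$W(x)\lesssim s^n+s^n\int_s^5(1+Mr)^{n-1}\frac{dr}r\lesssim s^n\bigl(\ln(1/s)+M^{n-1}\bigr)\lesssim s^n\ln(1/s).$$

Take $s=c_3(u/\ln(1/u))^{1/n}$ with $c_3$ small. Then $A\subseteq E_u$. Since $nk+k+4=n\kappa$, equation (6) gives

$$\Pr(W\le u)\gtrsim M^2s^{n\kappa}\asymp\varphi_n(u).$$

### 4.4. The plane and the line

For $n=2$, only the upper bound remains. The cell $V$ contains the disc $\{|\xi|\le t_1/2\}$ and the half-disc $\{|\xi|\le t_2/2,\ \xi\cdot v_1\le0\}$. If $\theta\in[0,\pi]$ is the angle between $x$ and $v_1$, the integrals of $[\xi\cdot x]_+$ over these sets are constant multiples of $|x|t_1^3$ and $|x|t_2^3(1-\cos\theta)$.

For $i=1,2$, use the second part of (7) when $|x|\le t_i$, and the first part otherwise. This gives $W(x)\gtrsim|x|\max(t_1,t_2\theta^2)$ on $V$. Hence

$$\operatorname{vol}(E_u)\lesssim u^2\int_0^\pi\frac{d\theta}{\max(t_1,t_2\theta^2)^2}\lesssim u^2t_1^{-3/2}t_2^{-1/2}.$$

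The ordered pair $(t_1,t_2)$ has density $Ct_1t_2e^{-\pi t_2^2}$, so the expectation is $O(u^2)$.

For $n=1$, return to the original definition of $W$. Let $\Lambda$ be the length of the gap of $\Pi^-$ containing $0$, and let $s=d(0,\Pi^-)$. Their joint density is $2e^{-\Lambda}$ on $0<s<\Lambda/2$. Direct integration gives

$$0\le W-s(1-\ln2)-s\ln\frac{\Lambda}{2s}\le\frac s2,$$

so $W\asymp s\ln(\Lambda/s)$. If $W\le u$, then $s\lesssim u$, and either $\Lambda\le\sqrt u$ or $s\lesssim\varphi_1(u)$. Thus $\Pr(W\le u)\lesssim u^{3/2}+\varphi_1(u)$. Conversely, $W\le u$ whenever $1\le\Lambda\le2$ and $s\le c\varphi_1(u)$. This completes the proof of Theorem 4.2. □

## 5. The error at low noise

We can now prove the main theorem.

**Theorem 5.1.** *For each $n\ge1$, we have $G_n(\varepsilon)\asymp\varphi_n(\varepsilon)$ as $\varepsilon\to0$. That is, $G_1(\varepsilon)\asymp\varepsilon/\ln(1/\varepsilon)$ and, for $n\ge2$,*

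$$G_n(\varepsilon)\asymp\varepsilon^{\,n-1+2/n}\bigl(\ln(1/\varepsilon)\bigr)^{-(n-1)+\frac2{n(n-1)}}.$$

**Proof:** Since $1/\lambda\asymp\varepsilon$, the lower bound follows from (4), Lemma 4.1 and Theorem 4.2. For the upper bound, write

$$\mathbb E\,e^{-\lambda W/8}=\int_0^\infty e^{-t}\Pr(W\le8t/\lambda)\,dt.$$

For $t\le\sqrt\lambda$, Theorem 4.2 bounds the probability by $C(1+t)^n\varphi_n(1/\lambda)$. The remaining values of $t$ contribute at most $e^{-\sqrt\lambda}$. □

Combining this with Theorem 3.1, and noting that $\varphi_n$ is increasing near zero, we have the following.

**Corollary 5.2.** *For each $n$ there are $c,C,\varepsilon_0>0$ such that the following holds for every $0<\varepsilon\le\varepsilon_0$ and every $P$ whose marginal has a density on $\mathbb R^n$. If $\varepsilon(x)\le\varepsilon$ almost everywhere, then $\mathrm{er}^\infty-\mathrm{er}^*\le C\varphi_n(\varepsilon)$. If $\varepsilon(x)=\varepsilon$ almost everywhere, then also $\mathrm{er}^\infty-\mathrm{er}^*\ge c\varphi_n(\varepsilon)$.*

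Anthony and Ratsaby point out that other profiles could be used. At low noise, the best order is attained by the *flat* profile $\psi=\mathbf 1_{[0,1)}$, which simply counts spheres. The proofs in Sections 3 and 4.1 apply to it as well, the three votes in Theorem 3.3 now having weight $1$.

**Theorem 5.3.** *As $\varepsilon\to0$, every profile has $G_n(\varepsilon)\gtrsim\varepsilon^{n+1}$. The flat profile has $G_n(\varepsilon)\asymp\varepsilon^{n+1}$.*

**Proof:** With probability at least $c\lambda^{-(n+1)}$, there are negative points close to all the vertices of a fixed regular simplex with centre $0$ and circumradius $\lambda^{-1/n}$. Then only positive points within $C\lambda^{-1/n}$ of $0$ can vote there, and we may take $C\ge4$. Independently, with probability bounded below, there are no such positive points. In that case $S^+=0<S^-$.

For the flat profile, $W=\operatorname{vol}(V)$. Build a box as in Section 4.2 from the vectors $v_2,\dots,v_{n+1}$, with half-sides $t_2/(2\sqrt n),\dots,t_{n+1}/(2\sqrt n)$. The half of it on which $\xi\cdot v_1\le0$ lies in $V$. So $W\gtrsim t_{n+1}^nY$, where $Y=y_2\cdots y_n$ and $y_i=t_i/t_{n+1}$.

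These ratios are independent of $t_{n+1}$, and $\Pr(t_{n+1}^n\le a)\lesssim a^{n+1}$. Therefore

$$\Pr(W\le u)\lesssim u^{n+1}\,\mathbb E\,Y^{-(n+1)}=Cu^{n+1}\int_{0<y_1<\dots<y_n<1}\frac{y_1^{n-1}}{(y_2\cdots y_n)^2}\,dy.$$

After the first $j-1$ integrations, the power of $y_j$ is $n-j\ge0$, so the integral is finite. We conclude as in Theorem 5.1. □

Enclosure of a point by $n+1$ others is a familiar obstruction in work on small Voronoi cells [4] and on coverage [13], and we claim no priority for the estimate of $\operatorname{vol}(V)$. Theorem 5.1 shows that with linear weights a different obstruction is far more frequent.

Our constants depend on $n$. The last result describes what happens when the noise is fixed and the dimension grows.

**Theorem 5.4.** *For the linear profile, with $0<\varepsilon<1/2$ and $\lambda=(1-\varepsilon)/\varepsilon$,*

$$e^{-\lambda}(1-e^{-1/\lambda})\le\liminf_{n\to\infty}G_n(\varepsilon)\le\limsup_{n\to\infty}G_n(\varepsilon)\le\exp\left(-\frac{(1-2\varepsilon)^2}{2\varepsilon(1-\varepsilon)}\right).$$

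**Proof:** Attach to each prototype $p$, of radius $r(p)$, the number $\zeta_p=(|p|/r(p))^n$. We first show that the values in $(0,1)$ arising from $\Pi^+$ and $\Pi^-$ converge to independent Poisson processes of rates $\lambda$ and $1/\lambda$.

Fix $j$ labels and numbers $\theta_1,\dots,\theta_j\in(0,1]$. Consider the expected number of tuples of distinct prototypes $p_1,\dots,p_j$ with these labels and with $\zeta_{p_i}<\theta_i$. Apply the Mecke formula, describing $p_i$ by its direction and by the volume $a_i$ of a ball of radius $|p_i|$. The condition is that the ball about $p_i$ of volume $a_i/\theta_i$ contains no prototype of the other label.

For fixed $a_i$, the norms of the $p_i$ and the radii of these balls are all $(1+o(1))\rho_n$, where $\rho_n$ is the radius of a ball of volume $1$. Independent uniform directions are asymptotically orthogonal, so in probability the centres are $(\sqrt2+o(1))\rho_n$ apart. No ball then contains another centre. The intersection of any two lies in a ball of radius $(2^{-1/2}+o(1))\rho_n$, whose volume tends to zero.

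The probability of the condition therefore tends to $\prod_i e^{-\nu_ia_i/\theta_i}$, where $\nu_i\ge1$ is the intensity of the other label. It is bounded by the integrable function $e^{-\max_i a_i}$. After integration, each positive label contributes a factor $\lambda\theta_i$ and each negative label a factor $\theta_i/\lambda$. These are the factorial moments of the claimed limit, which proves the convergence.

A vote has weight $1-\zeta_p^{1/n}$, and $n(1-\zeta^{1/n})\to-\ln\zeta$ locally uniformly on $(0,1]$. So $(nS^+,nS^-)$ converges in distribution to $(X^+,X^-)$, where $X^\pm$ are independent sums of $\mathrm{Poisson}(\lambda^{\pm1})$ many standard exponential variables.

The lower bound follows from (4), being $\Pr(X^+=0<X^-)$. For the upper bound, take $\theta=1-2\varepsilon$ in

$$\Pr(X^+\le X^-)\le\mathbb E\,e^{\theta(X^--X^+)}=\exp\left(\frac{\theta}{\lambda(1-\theta)}-\frac{\lambda\theta}{1+\theta}\right).\qquad\square$$

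We can set these results beside earlier ones. When all $m$ examples are prototypes, the bound of [1, Theorem 5.1] at the guaranteed margin $1$ involves a covering number at scale $O(1/m)$. On a cube, for example, that bound exceeds $1$.

For fixed odd $K$, the analogue of $G_n(\varepsilon)$ for the $K$-nearest neighbour rule has order $\varepsilon^{(K+1)/2}$ [7, Chapter 5]. At low noise, spheres of influence therefore do better than every such rule with $K\le2n-3$. With the flat profile they match the order for $K=2n+1$. They do so while fitting every training label, which those rules need not do when $K>1$.

Among rules that fit every label, simplicial interpolation [3] has excess error tending to zero with the dimension, which by Theorem 5.4 ours does not. However, it errs wherever a mislabelled vertex has barycentric weight above $1/2$. This happens with probability $(n+1)2^{-n}\varepsilon$, so in each fixed dimension spheres of influence are better at low noise. For inverse distance weighting with exponent greater than $n$, the upper bound in [2] is $\varepsilon$ times a power of $\ln(1/\varepsilon)$. Consistency can be obtained by matching that exponent to the dimension [6], or by using a growing number of singularly weighted neighbours [3]. The rule studied here is not consistent, but it involves no such choice.

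## 6. Conclusions

When the whole sample is kept, the classifier of [1] is less affected by wrong labels than the nearest neighbour rule, in line with its authors' expectation. For distributions with a density, the improvement is strict at every noise level between $0$ and $1/2$. At low noise we have found its order exactly, including the power of the logarithm. The linear weights, which make the discriminant Lipschitz and so permit the margin analysis of [1], have a cost in this setting: for $n\ge2$ they lower the exponent from $n+1$ to $n-1+2/n$.

All of these results concern the limit of large samples. It would be useful to know how large a sample is needed for the advantage to appear, and how the exponent changes for norms other than the Euclidean one.

## References

[1] M. Anthony and J. Ratsaby. Classification based on prototypes with spheres of influence. *Information and Computation*, 256, 2017: 372–380.

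[2] D. Barzilai, G. Kornowski and O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480, 2025.

[3] M. Belkin, D. Hsu and P. P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1806.05161.

[4] P. Calka and N. Chenavier. Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes*, 17, 2014: 359–385.

[5] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1), 1967: 21–27.

[6] L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65, 1998: 209–227.

[7] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] I. Dinur and E. Friedgut. Proof of an intersection theorem via graph homomorphisms. *Electronic Journal of Combinatorics*, 13, 2006: N6.

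[9] G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B*, 13, 1972: 183–184.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956: 191–208.

[12] C. E. Priebe, D. J. Marchette, J. G. DeVinney and D. A. Socolinsky. Classification using class cover catch digraphs. *Journal of Classification*, 20, 2003: 3–23.

[13] A. Sarkar. Secrecy coverage in two dimensions. *Advances in Applied Probability*, 48(1), 2016: 1–12.

[14] A. Sarkar and M. Haenggi. Secrecy coverage. *Internet Mathematics*, 9(2–3), 2013: 199–216.

[15] J. Wang, P. Neskovic and L. N. Cooper. Improving nearest neighbor rule with a simple adaptive distance measure. *Pattern Recognition Letters*, 28, 2007: 207–213.
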